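\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\poi}{poi}

\title{Nearly Optimal Trade-offs between Robust Closeness Testing and Learning over All Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider robust closeness testing in an arbitrary norm: given $m$ samples from each of two unknown distributions $p$ and $q$, distinguish $\norm{p-q}\le\eps/\kappa$ from $\norm{p-q}\ge\eps$. We ask how many samples such a tester, if it is correct on all pairs of distributions, can save compared with learning to accuracy $O(\eps)$.

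For every ratio $\kappa\ge1+1/\ln m$, we show that the largest possible saving, over all norms, domains and values of $\eps$, is
\[
\Gamma(m,\kappa)=\min_{j=0,1,2,\dots}\big(m\,\kappa^{j(j+3)}\big)^{1/(j+2)},
\]
up to factors polylogarithmic in $m$. In every norm, the existence of a tester forces the empirical distribution of $\widetilde O(m\Gamma)$ samples to have expected error at most $3\eps$. Conversely, in a suitable Orlicz norm a reweighted $\ell_2$ tester uses $m$ samples while every learner needs $\widetilde\Omega(m\Gamma)$. Thus no norm allows robust testing at a constant ratio to be polynomially cheaper than learning, although the saving can exceed every power of $\log m$: for $\kappa=2$ it can be $4^{\sqrt{\log_2m}}$, up to polylogarithmic factors.
\end{abstract}

\section{Introduction}

Suppose that we can sample from two unknown distributions $p$ and $q$, and that we measure their difference in some norm. An \emph{$(\eps,\kappa)$-tester} must accept if $\norm{p-q}\le\eps/\kappa$ and reject if $\norm{p-q}\ge\eps$, each with probability at least $2/3$. The case $\kappa=\infty$ is ordinary closeness testing, and finite $\kappa>1$ is \emph{robust}, or tolerant, closeness testing. One can always test by learning both distributions. The purpose of a testing algorithm is to do better than that.

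Chan, Diakonikolas, Valiant and Valiant~\cite{CDVV14} settled closeness testing in the $\ell_1$ and $\ell_2$ norms, and pointed out that the two norms respond differently to robustness. In $\ell_1$, on $n$ elements and for small constant $\eps$, testing takes $\Theta(n^{2/3})$ samples and learning takes $\Theta(n)$. Robustness with a constant ratio removes almost all of this saving, as it takes $\Theta(n/\log n)$ samples~\cite{VV11}. In $\ell_2$, robustness is free. However, unless $p$ and $q$ are promised to have small $\ell_2$ norm, there was no saving to lose: testing and learning both take $\Theta(1/\eps^2)$ samples.

Is there a norm with both advantages, in which testing is robust and also much cheaper than learning? There are many candidates. Every integral probability metric $\sup_{f\in\mathcal F}|\E_pf-\E_qf|$ is a seminorm of $p-q$, and this includes earth mover's distances, kernel distances and distances defined by neural networks. The usual lower bound arguments for robust testing use an explicit formula for the distance, or its geometry, and a general norm offers neither.

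\smallskip
\emph{We determine, up to logarithmic factors, the largest saving over learning that an $m$-sample closeness tester can achieve in any norm, for every ratio $\kappa\ge1+1/\ln m$.} Throughout, testers must be correct on all pairs of distributions. For constant $\kappa$ the answer is neither polylogarithmic nor polynomial. For polynomially large $\kappa$ its exponent passes through infinitely many linear regimes, ending at the saving achieved by the $\ell_1$ tester of~\cite{CDVV14}.

\medskip
\noindent{\bf Related Work.}
Sublinear closeness testing began with Batu et al.~\cite{BFR13}. For robust testing in $\ell_1$, a lower bound of $n^{1-o(1)}$ is due to P.~Valiant~\cite{Val11}, and the order $n/\log n$ to Valiant and Valiant~\cite{VV11}; see also~\cite{JHW18}. Canonne, Jain, Kamath and Li~\cite{CJKL22} found the dependence on both thresholds in $\ell_1$, up to a logarithmic factor. Other specific distances are treated in~\cite{Wag15,DKW18}. Ingster~\cite{Ing01} and Kania, Manole, Wasserman and Balakrishnan~\cite{KMWB25} study tolerant testing in $\ell_p$ norms in Gaussian models. Chakraborty et al.~\cite{CFG21} compare tolerant and ordinary testing for all label-invariant properties, with the distance fixed to be $\ell_1$.

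The results closest to our question compare \emph{additive estimation} of a particular distance with learning in that distance. The two have the same rate, up to at most logarithmic factors, for radial kernel distances~\cite{TSS16}, for H\"older metrics (Liang~\cite{Lia19}) and for Wasserstein distances (Niles-Weed and Rigollet~\cite{NR22}). A tester is a weaker object than an estimator: it works at a single threshold, and may behave arbitrarily across a gap of ratio $\kappa$. Our results show that this difference matters, since equivalence up to logarithms fails for testers at every fixed $\kappa>1$. Evaluation and testing with respect to general classes of functions have recently been studied in~\cite{AMMS26,BDF26}. We know of no earlier work that determines a trade-off in $\kappa$ over all norms.

\medskip
\noindent{\bf Notation.}
Distributions on $[n]$ are vectors in $\R^n$, $e_x$ is the point mass at $x$, and $\hat p_N$ is the empirical distribution of $N$ samples from $p$. A tester \emph{uses $m$ samples} if it draws at most $m$ from each distribution. We write $\poi(\gamma,x)=\Pr[\Poi(\gamma)=x]$. The letters $c,C$ denote positive absolute constants. For integers $j\ge0$ let
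\[
\Gamma_j=\Gamma_j(m,\kappa)=\big(m\,\kappa^{j(j+3)}\big)^{1/(j+2)},\qquad
\Gamma(m,\kappa)=\min_{j\ge0}\Gamma_j,\qquad \Gamma(m,\infty)=\sqrt m .
\]
For $j\ge1$ we have $\Gamma_j^{\,j+2}=\kappa^{2j+2}\,\Gamma_{j-1}^{\,j+1}$, and therefore
\begin{equation}\label{eq:break}
\Gamma_j\le\Gamma_{j-1}\iff\Gamma_j\ge\kappa^{2j+2}\iff m\ge\kappa^{j^2+3j+4}.
\end{equation}

\medskip
\noindent{\bf Our Results.}
The main theorem says that in any norm, the existence of a tester implies that the empirical distribution is a good learner.

\begin{theorem}\label{thm:main}
Let $\norm\cdot$ be any seminorm on $\R^n$, and let $\eps>0$, $\kappa\in(1,\infty]$ and $m\ge3$. Suppose that there is an $(\eps,\kappa)$-tester for all pairs of distributions on $[n]$ that uses $m$ samples. Then every distribution $p$ on $[n]$ satisfies
\[
\E\norm{\hat p_N-p}\le3\eps\qquad\text{for all }N\ge C\,m\,\Gamma(m,\kappa)\,\ln^{20}m .
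\]
If $\kappa\le m^{1/8}$, this holds even when the tester is given $q$ explicitly.
\end{theorem}

The bound involves neither $n$ nor $\eps$, and the norm needs no symmetry. The proof also applies, unchanged, to the metric $\sup_{f\in\mathcal F}|\E_pf-\E_qf|$ on any measurable space, for a countable and uniformly bounded class $\mathcal F$ of measurable functions. The requirement that the tester handle all pairs cannot be dropped, as the $\ell_2$ tester of~\cite{CDVV14} for distributions of small norm shows.

The second theorem says that $\Gamma$ is the right function.

\begin{theorem}\label{thm:tight}
For every sufficiently large $m$ and every $\kappa\in[1+1/\ln m,\infty]$, there are $n\le m$, $\eps>0$ and a permutation-invariant norm on $\R^n$ with the following properties. There is an $(\eps,\kappa)$-tester for all pairs of distributions on $[n]$ that uses $m$ samples. Any algorithm that learns every distribution on $[n]$ to error $\eps\ln m$ in this norm, with probability $2/3$, needs at least $c\,m\,\Gamma(m,\kappa)/\ln^{13}m$ samples.
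\end{theorem}

The formula is easiest to read in two regimes.
\begin{itemize}
\item \emph{Constant ratio.} With $r=j+2$ we have $\Gamma_j=\kappa^{r-1}(m/\kappa^2)^{1/r}$. Hence, for fixed $\kappa>1$,
\[
\Gamma(m,\kappa)=\Theta_\kappa\big(e^{2\sqrt{\ln\kappa\,\ln m}}\big).
\]
For the ratio $\kappa=2$ considered in~\cite{CDVV14}, this is $\Theta(4^{\sqrt{\log_2m}})$.
\item \emph{Polynomial ratio.} For $\kappa=m^a$, the exponent $\log_m\Gamma$ is piecewise linear in $a$. By~\eqref{eq:break} it has a breakpoint at $a=1/(j^2+3j+4)$ for every $j\ge1$. It equals $1/2$ for $a\ge\frac18$, then $(1+4a)/3$ on $[\frac1{14},\frac18]$, then $(1+10a)/4$ on $[\frac1{22},\frac1{14}]$, and so on. Thus the saving of order $\sqrt m$ that ordinary $\ell_1$ testing achieves is, up to logarithms, the largest in any norm, and some norm retains it at ratio $m^{1/8}$.
\end{itemize}

Theorem~\ref{thm:main} turns any lower bound on the error of the empirical distribution into a testing lower bound. For a given seminorm, let $N(\eps)$ be the least $N$ with $\sup_p\E\norm{\hat p_N-p}\le\eps$.

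\begin{corollary}\label{cor}
Suppose that $N=N(3\eps)\ge3$. Every $(\eps,\kappa)$-tester for all pairs of distributions uses at least
\[
c\,\max\left\{\frac{N}{\Gamma(N,\kappa)\ln^{20}N},\ \frac{N^{2/3}}{\ln^{14}N}\right\}
\]
samples, which is $N^{1-o(1)}$ if $\kappa=N^{o(1)}$. On the other hand, $N\big((1-1/\kappa)\eps/12\big)$ samples suffice.
\end{corollary}

\begin{proof}
If the tester uses $m<N$ samples, apply Theorem~\ref{thm:main} with $m'=\max\{m,3\}$ and use $\Gamma(m',\kappa)\le\min\{\Gamma(N,\kappa),\sqrt{m'}\}$. For the last claim, compare the distance between the empirical distributions with $(1+1/\kappa)\eps/2$ and use Markov's inequality.
\end{proof}

So in every norm, the complexity of robust testing at a constant ratio is that of learning, up to a constant factor in $\eps$ and a subpolynomial factor in the number of samples.

\medskip
\noindent{\bf The sparsification approach.}
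We describe the idea behind Theorem~\ref{thm:main} informally, ignoring logarithms. If learning is hard, then some random perturbation, spread over a large number $s$ of elements, has norm at least $\eps$. Call its squared $\ell_2$ length $v$ its \emph{energy}. A tester may be able to measure the energy. It cannot tell whether the energy is spread over $s$ elements or concentrated on $mv\min\{s,m\}$ of them, because in both cases each element moves by less than its sampling noise. So the sparser perturbation must have norm at least $\eps/\kappa$. After scaling by $\kappa$, it is again a perturbation of norm $\eps$, with smaller support and energy $\kappa^2v$.

We repeat this step until we reach a perturbation that no tester can detect at all. The index $j$ in the definition of $\Gamma$ counts the repetitions. We never have to compute the norm of the sparser perturbations, since the tester itself certifies that they are large. The norm in Theorem~\ref{thm:tight} is built so that every step of this argument is tight.

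\medskip
\noindent{\bf Structure of the paper.}
Section~\ref{sec:alg} gives the norm and the tester of Theorem~\ref{thm:tight}. Section~\ref{sec:lb} proves Theorem~\ref{thm:main}.

\medskip
\noindent{\bf Remark.}
In both sections we put
\[
L=\lceil\ln m\rceil,\qquad\eta=\frac1{3L},
\]
and assume that $m$ exceeds a sufficiently large absolute constant. This loses nothing in Theorem~\ref{thm:main}, since a tester may ignore samples and $C$ may be increased.

\section{Robust closeness testing in an Orlicz norm}\label{sec:alg}

A tester for ratio $\kappa$ also works for every larger ratio, and $\Gamma(m,\kappa)=\sqrt m$ for $\kappa\ge m^{1/8}$. So we may assume that $\kappa$ is finite. Set
\[
\kappa_0=\frac{\kappa}{1+\eta}\ge1+\eta,\qquad k=\frac m4,\qquad\eps=\frac{L^3}{\sqrt k},\qquad n=\left\lfloor\frac k{L^{10}}\right\rfloor .
\]
For $t>0$ define
\[
g(t)=\begin{cases}\min_{j\ge0}\kappa_0^{\,j}\,t^{-2/(j+3)}&\text{if }t\le1,\\ 1&\text{if }t\ge1,\end{cases}
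\qquad\psi(t)=\int_0^12y\,g(yt)\,dy,\qquad M(t)=t^2\psi(t),
\]
and let $M(0)=0$. Lemma~\ref{lem:psi} below shows that $M$ is convex, so that
\[
\norm x=\inf\Big\{\lambda>0:\ \sum_iM(|x_i|/\lambda)\le1\Big\}
\]
is a norm on $\R^n$. The term $j=0$ alone would give a multiple of $\ell_{4/3}$, whose special role in uniformity testing was found by Waggoner~\cite{Wag15}.

Our tester is a weighted form of the $\ell_2$ statistic of~\cite{CDVV14}. The idea of choosing the weights from an independent estimate of both $p_i+q_i$ and $|p_i-q_i|$ is used for $\ell_1$ in~\cite{CJKL22}.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
Input: two independent batches of $\Poi(k)$ samples from each of $p$ and $q$. Element $i$ has counts $X_i',Y_i'$ in the first batch and $X_i,Y_i$ in the second.
\begin{enumerate}
\item For each $i$, compute
\[
b_i=\frac{2(X_i'+Y_i')+40L}{k},\qquad
u_i=\frac{|X_i'-Y_i'|+4\sqrt{Lkb_i}}{k\eps},
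\]
and the weight $w_i=\min\{\kappa^2\psi(\kappa u_i),\ L/\sqrt{b_i}\}$.
\item Let $Z=(k\eps)^{-2}\sum_iw_i\big((X_i-Y_i)^2-X_i-Y_i\big)$.
\item Accept if $Z\le1+\eta/4$, and reject otherwise.
\end{enumerate}}}
\medskip

If more than $m$ samples would be needed from either distribution, which has probability $o(1)$, the algorithm answers arbitrarily.

\begin{proposition}\label{prop:tester}
For all distributions $p,q$ on $[n]$, the algorithm distinguishes $\norm{p-q}\le\eps/\kappa$ from $\norm{p-q}\ge\eps$ with probability $1-o(1)$, uniformly in $p$, $q$ and $\kappa$.
\end{proposition}

We first record the property for which $g$ was designed.

\begin{lemma}\label{lem:psi}
The function $M$ is convex, $\psi$ is non-increasing, $t\psi(t)$ is non-decreasing, and $1\le g\le\psi\le\frac32g$. Moreover, for all $t>0$,
\begin{equation}\label{eq:key}
\psi(t)\le\kappa_0^2\,\psi\big(\kappa_0t\sqrt{g(t)}\big).
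\end{equation}
\end{lemma}

\begin{proof}
By its definition, $g$ is at least $1$ and non-increasing, and $t^{2/3}g(t)$ is non-decreasing. The monotonicity properties of $\psi$ follow. Integrating $g(t)\le g(yt)\le y^{-2/3}g(t)$ gives $g\le\psi\le\frac32g$. Since $M(t)=\int_0^t2zg(z)\,dz$ has a non-decreasing integrand, $M$ is convex.

Next we show that $g(t)\le\kappa_0^2g(t')$, where $t'=\kappa_0t\sqrt{g(t)}$. This is clear for $t\ge1$. For $t<1$ and each $j\ge0$, the term of index $j+1$ in the definition of $g$ gives
\[
g(t)^{j+4}\le\kappa_0^{(j+1)(j+4)}t^{-2}=\kappa_0^{(j+2)(j+3)}\,g(t)\,(t')^{-2}.
\]
That is, $g(t)\le\kappa_0^2\cdot\kappa_0^j(t')^{-2/(j+3)}$. If $t'\le1$, minimize over $j$; if $t'>1$, take $j=0$. Finally, for $0<y\le1$,
\[
g(yt)\le\kappa_0^2\,g\big(\kappa_0yt\sqrt{g(yt)}\big)\le\kappa_0^2\,g\big(y\kappa_0t\sqrt{g(t)}\big),
\]
and integrating against $2y\,dy$ proves~\eqref{eq:key}.
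\end{proof}

Write $t_i=|p_i-q_i|/\eps$. With probability $1-o(1)$, the first batch satisfies
\begin{equation}\label{eq:good}
\sum_ib_i\le6,\qquad\text{and for all $i$,}\quad b_i\ge p_i+q_i,\quad t_i\le u_i\le t_i+\frac{8\sqrt{Lb_i}}{L^3}.
\end{equation}
Indeed, the first batch contains at most $2.5k$ samples in total with probability $1-o(1)$, and $40Ln\le k$. Let $\mu_i=k(p_i+q_i)$. The inequality $kb_i\ge\mu_i$ is automatic if $\mu_i\le40L$, and otherwise fails with probability at most $e^{-\mu_i/8}\le m^{-5}$. By Bernstein's inequality, $X_i'-Y_i'$ is within $2\sqrt{\mu_iL}+2L$ of its mean except with probability $2m^{-2}$. This deviation is at most $4\sqrt{Lkb_i}$ when $kb_i\ge\mu_i$. A union bound gives~\eqref{eq:good}. From now on we condition on a first batch that satisfies it.

\begin{lemma}\label{lem:mean}
If $\norm{p-q}\le\eps/\kappa$ then $\E Z\le1$. If $\norm{p-q}\ge\eps$ then $\E Z\ge1+\eta/2$.
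\end{lemma}

\begin{proof}
We have $\E Z=\sum_iw_it_i^2$. Since $u_i\ge t_i$ and $\psi$ is non-increasing, $w_it_i^2\le M(\kappa t_i)$. In the first case $\sum_iM(\kappa t_i)\le1$, which proves the first claim.

In the second case $\sum_iM(t_i)\ge1$. Call $i$ \emph{significant} if $M(t_i)\ge\eta b_i/50$. The other indices contribute at most $\eta/8$ to this sum. For significant $i$, the bound $\psi\le\frac32g$ gives
\begin{equation}\label{eq:sig}
\sqrt{b_i}\le15\,t_i\sqrt{L\,g(t_i)} .
\end{equation}
We examine both terms in the definition of $w_i$. By~\eqref{eq:good}, \eqref{eq:sig} and $g\ge1$, we have $u_i\le(1+\eta/8)\,t_i\sqrt{g(t_i)}$. Since $\psi(\lambda t)\ge\psi(t)/\lambda$ for $\lambda\ge1$, inequality~\eqref{eq:key} yields
\[
\kappa^2\psi(\kappa u_i)\ge\frac{(1+\eta)^2\kappa_0^2\,\psi\big(\kappa_0t_i\sqrt{g(t_i)}\big)}{(1+\eta)(1+\eta/8)}\ge\frac{1+\eta}{1+\eta/8}\,\psi(t_i).
\]
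If $t_i\le1$, then $t_ig(t_i)^{3/2}\le1$, so~\eqref{eq:sig} gives $\psi(t_i)\sqrt{b_i}\le23\sqrt L$. If $t_i>1$, then $\psi(t_i)\sqrt{b_i}\le\frac32\sqrt6$. In both cases $L/\sqrt{b_i}\ge2\psi(t_i)$. Summing over the significant indices,
\[
\E Z\ge\frac{1+\eta}{1+\eta/8}\,(1-\eta/8)\ge1+\eta/2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tester}]
As computed in~\cite{CDVV14}, the variance of $(X_i-Y_i)^2-X_i-Y_i$ is $4k^3(p_i-q_i)^2(p_i+q_i)+2k^2(p_i+q_i)^2$. Using $k\eps^2=L^6$, $w_i\le L/\sqrt{b_i}$ and~\eqref{eq:good}, we get
\[
\Var Z\le\sum_iw_i^2\left(\frac{4t_i^2b_i}{L^6}+\frac{2b_i^2}{L^{12}}\right)\le\frac{10\,\E Z}{L^5}+\frac{12}{L^{10}} .
\]
In either case of Lemma~\ref{lem:mean}, $\E Z$ lies on the correct side of the threshold, at distance at least $\frac\eta8\max\{1,\E Z\}$. By Chebyshev's inequality the conditional error probability is $O(L^{-3})$.
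\end{proof}

It remains to show that learning is expensive in this norm.

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $\omega$ be the norm of the all-ones vector, and let $K=\omega^2/n$. From $nM(1/\omega)=1$ we get $K=\psi(1/\omega)\ge1$, and so $\omega\ge1$. Hence $K\ge g(1/\omega)=\kappa_0^j(nK)^{1/(j+3)}$ for some $j$. Rearranging gives $K\ge\Gamma(n,\kappa_0)$.

The norm is invariant under sign changes and permutations of the coordinates. Averaging over permutations therefore gives $\norm x\ge(\omega/n)\norm x_1$. So a learner with error $\eps\ln m$ has $\ell_1$ error at most $\eps'=L\eps\sqrt{n/K}\le1/L$. By the standard lower bound for learning in $\ell_1$ (recalled in~\cite{CDVV14}), it needs $\Omega(n/\eps'^2)=\Omega(Km/L^8)$ samples.

Finally, let $j$ attain the minimum in $\Gamma(n,\kappa_0)$. By~\eqref{eq:break}, $(1+\eta)^{j^2}\le n$, so $j\le2L$. Thus
\[
\Gamma(m,\kappa)\le\Gamma_j(m,\kappa)\le\sqrt{m/n}\,(1+\eta)^{j+1}\,\Gamma(n,\kappa_0)=O(L^5K).
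\]
Together with Proposition~\ref{prop:tester}, this proves the theorem.
\end{proof}

\section{Lower bounds}\label{sec:lb}

We now prove Theorem~\ref{thm:main}. Fix a seminorm, an $(\eps,\kappa)$-tester that uses $m$ samples, and a distribution $\pi$. Our goal is to bound $\E\norm{\hat\pi_N-\pi}$.

Let $\Delta=\sup_{x,y}\norm{e_x-e_y}$, so that any two distributions are at distance at most $\Delta$. We claim that
\begin{equation}\label{eq:diam}
\Delta\le5\eps\sqrt m .
\end{equation}
Suppose that $D=\norm{e_x-e_y}>2\eps$, and let $q=(e_x+e_y)/2$ and $p=q+(\eps/D)(e_x-e_y)$. The tester distinguishes the pair $(p,q)$ from $(q,q)$, and $\chi^2(p,q)=4\eps^2/D^2$. By Pinsker's inequality $2m\eps^2/D^2\ge1/9$, which gives~\eqref{eq:diam}.

\subsection{Random perturbations}

Let $\Lambda$ be a finite nonnegative measure on $\R$ with finite support. Take a Poisson process $(\xi_i)$ with intensity $\Lambda$ and independent points $x_i\sim\pi$, and define
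\[
W=\sum_i\xi_i\,(e_{x_i}-\pi),\qquad\Phi(\Lambda)=\E\norm W,\qquad v(\Lambda)=\int\xi^2\,d\Lambda(\xi).
\]
Adding intensities corresponds to adding independent vectors of mean zero. So Jensen's inequality and the triangle inequality give
\begin{equation}\label{eq:mono}
\Phi(\Lambda)\le\Phi(\Lambda+\Lambda')\le\Phi(\Lambda)+\Phi(\Lambda').
\end{equation}
The Poincar\'e inequality for Poisson processes~\cite[Chapter~18]{LP17} says that the variance of a functional is at most the integral, against the intensity, of its expected squared change when one point is added. Hence
\begin{equation}\label{eq:var}
\Var\norm W\le\Delta^2v(\Lambda).
\end{equation}
Write $\delta_t$ for the unit mass at $t\in\R$. For real $s,t>0$, let $R(s,t)=\frac s2(\delta_t+\delta_{-t})$ and $\varphi(s)=\Phi(R(s,1))$. Then
\begin{equation}\label{eq:phi}
\Phi(R(s,t))=t\varphi(s),\qquad\Phi(s\delta_t)\le t\varphi(2s),\qquad\varphi(s)\le\Delta s .
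\end{equation}

We next realize these vectors, approximately, as differences of distributions. Placing a discrete hard instance on random points of the domain is also the method of~\cite{NR22} for Wasserstein distances.

\begin{definition}
A \emph{design} consists of a number $\nu>0$ and a finitely supported random pair $(\alpha,\beta)$ of nonnegative weights such that
\[
\nu\,\E\beta=1,\qquad d:=\nu\,\E(\alpha-\beta)\in[0,\eta],\qquad\nu\,\E\alpha^2\le\eta^3,\qquad\nu\,\E\beta^2\le\eta^3 .
\]
Its \emph{intensity} is $\nu$ times the law of $\alpha-\beta$. Its \emph{count law} is the law of the pair $(\Poi(2m\alpha),\Poi(2m\beta))$, whose entries are independent given the weights. Two designs are \emph{confusable} if they have the same $\nu$ and $d$, and their count laws $P_0,P_1$ satisfy $\nu H^2\le1/100$, where $H^2=\sum(\sqrt{P_0}-\sqrt{P_1})^2$.
\end{definition}

\begin{lemma}\label{lem:red}
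There are no confusable designs whose intensities $\Lambda_0,\Lambda_1$ satisfy
\[
\Phi(\Lambda_0)+20\Delta\sqrt{v(\Lambda_0)}\le(1-2\eta)\frac\eps\kappa
\quad\text{and}\quad
\Phi(\Lambda_1)-20\Delta\sqrt{v(\Lambda_1)}\ge(1+2\eta)\eps .
\]
If $\beta$ is constant in both designs, this holds even when the tester is given $q$.
\end{lemma}

\begin{proof}
Given a design with intensity $\Lambda$, draw $\Poi(\nu)$ independent points $x_i\sim\pi$ with independent weights $(\alpha_i,\beta_i)$. Put
\[
S=\sum_i\alpha_i,\quad S'=d+\sum_i\beta_i,\qquad
p=\frac1S\sum_i\alpha_ie_{x_i},\quad q=\frac1{S'}\Big(d\pi+\sum_i\beta_ie_{x_i}\Big).
\]
With $\xi_i=\alpha_i-\beta_i$, we have $S(p-q)=W+(S'-S)(q-\pi)$. Both $S$ and $S'$ have mean $1+d$ and variance at most $\eta^3$, and $\Var(S-S')=v(\Lambda)$. By Chebyshev's inequality and~\eqref{eq:var}, with probability at least $0.98-2\eta$,
\begin{equation}\label{eq:conc}
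S,S'\in[1-2\eta,1+2\eta]\quad\text{and}\quad\big|S\norm{p-q}-\Phi(\Lambda)\big|\le20\Delta\sqrt{v(\Lambda)} .
\end{equation}

Consider an observer who sees the points $x_i$ and, for each of them, counts $\Poi(2m\alpha_i)$ and $\Poi(2m\beta_i)$. Listing the points with their first counts as multiplicities, in random order, gives $\Poi(2mS)$ independent samples from $p$. The second counts, together with $\Poi(2md)$ fresh draws from $\pi$, give $\Poi(2mS')$ independent samples from $q$. Under~\eqref{eq:conc}, both lists have length at least $m$ with probability $1-o(1)$, so the observer can run the tester. If $\beta$ is constant, then $\beta=1/\nu$ and the observer also knows $q$.

If both inequalities of the lemma held, the observer would accept with probability at least $2/3-0.05$ under the first design and at most $1/3+0.05$ under the second. However, the points have the same law under both designs. Given the points, the pairs of counts are independent draws from the count law. Squared Hellinger distance is subadditive over products, so the two observations are at total variation distance at most $\sqrt{\nu H^2}\le0.1$. This is a contradiction.
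\end{proof}

\begin{definition}
A pair $(s,t)$ of positive reals is \emph{far} if $st\le0.9$ and $t\varphi(s)\ge(1+3\eta)\eps$. Its \emph{size} is $s$ and its \emph{energy} is $v=st^2$.
\end{definition}

By~\eqref{eq:diam} and~\eqref{eq:phi}, a far pair satisfies $\eps\le\Delta st\le5\eps\sqrt{msv}$, that is,
\begin{equation}\label{eq:size}
1/s\le25\,mv .
\end{equation}

\subsection{Far pairs have detectable energy}

The first constraint does not use robustness. It carries two $\ell_1$ constructions over to an arbitrary norm: the random signs of Paninski~\cite{Pan08}, and the common heavy elements of~\cite{BFR13,Val11,CDVV14}.

\begin{lemma}\label{lem:detect}
A far pair of size $s$ and energy $v\le L^{-4}/m$ satisfies $(mv)^2\min\{s,m\}\ge c$.
\end{lemma}

\begin{proof}
In each of two cases we give designs with $d=0$, such that $\alpha=\beta$ in the first, and the second has intensity $R(s,t)$ apart from an atom at $0$. The second moment conditions on the weights hold because $1/s\le25L^{-4}$ by~\eqref{eq:size}. Also $20\Delta\sqrt v\le100\eps/L^2\le\eta\eps$. So Lemma~\ref{lem:red} implies that $\nu H^2>1/100$, and it suffices to show that $\nu H^2\le C(mv)^2\min\{s,m\}$. We bound $H^2$ by the $\chi^2$ divergence. We use the identity
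\begin{equation}\label{eq:gen}
\sum_x\frac{\poi(\gamma+y,x)\,\poi(\gamma+z,x)}{\poi(\gamma,x)}=e^{yz/\gamma}.
\end{equation}

Suppose that $s\le m$. Take $\nu=s$ and $\beta=1/s$, and in the second design let $\alpha=1/s\pm t$ with a uniform sign. By~\eqref{eq:gen} with $\gamma=2m/s$ and $y,z=\pm2mt$, the $\chi^2$ divergence is $\cosh(2mv)-1\le4(mv)^2$. Thus $\nu H^2\le4s(mv)^2$.

Suppose that $s>m$. Take $\nu=s+m$. In both designs, let $\alpha=\beta=0.1/m$ with probability $m/\nu$. Otherwise let $\beta=0.9/s$, with $\alpha=\beta$ in the first design and $\alpha=\beta\pm t$ in the second. Put $\gamma=1.8m/s<2$ and $y=2mt\le\gamma$, and let
\[
D(x)=\tfrac12\poi(\gamma+y,x)+\tfrac12\poi(\gamma-y,x)-\poi(\gamma,x).
\]
By Cauchy's estimate on discs of radius $1$, the second derivative of $z\mapsto e^{-z}z^x/x!$ is at most $C\,5^x/x!$ in absolute value on $[0,4]$. Hence $|D(x)|\le Cy^2\,5^x/x!$. Keeping only the contribution of the weights $0.1/m$ in the denominator, we get
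\[
\nu H^2\le\frac{s^2}m\sum_{x,x'}\frac{D(x)^2\poi(\gamma,x')^2}{\poi(0.2,x)\poi(0.2,x')}\le\frac{Cs^2y^4}m=16C\,m(mv)^2 .\qedhere
\]
\end{proof}

\subsection{Far pairs can be sparsified}

The second constraint is the one that uses robustness. It relies on matching moments, as in~\cite{LNS99,CL11,WY16,CJKL22}. Because it will be iterated an unbounded number of times, it must lose only a factor $1+O(\eta)$ beyond $\kappa$. A constant loss at each step would change the constant in the exponent of $\Gamma$. We can afford a larger loss when $s>m$, since that case will occur only once.

\begin{lemma}\label{lem:sparse}
Let $\kappa<\infty$. Suppose that there is a far pair of size $s\le m^2$ and energy $v$, where $\kappa^2mv\le L^{-15}$. Then there is a far pair of size at most
\[
s'=L^{14}\,mv\,\min\{s,m\}
\]
whose energy is $(1+8\eta)^2\kappa^2v$ if $s\le m$, and $L^5\kappa^2v$ if $s>m$.
\end{lemma}

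\begin{proof}
Let $(s,t)$ be the given pair, and set
\[
\sigma=\frac1{\sqrt{m\min\{s,m\}}},\qquad r=\frac\sigma{L^3},\qquad t'=\frac r{L^4},\qquad A=\sup_{0<z\le s'}\frac{\varphi(z)}{\sqrt z}.
\]
Then $s't'^2=v$ and $s'\le\min\{s,m\}/L$, and so $t\le t'$. We will bound $A$ from below.

\smallskip
\emph{Step 1: matching moments.}
Let $Q_0,\dots,Q_L$ be the Lagrange basis polynomials for the nodes $0,1,4,\dots,L^2$. For $1\le k\le L$, the denominator of $Q_k$ has absolute value
\[
\prod_{0\le j\le L,\ j\ne k}|k^2-j^2|=\tfrac12(L-k)!\,(L+k)!\ge\tfrac12(L!)^2 .
\]
On the complex unit disc, its numerator is at most $(L!)^2k^{-2}\prod_{j\ge1}(1+j^{-2})\le4(L!)^2k^{-2}$ in absolute value. By Cauchy's estimate, every coefficient of $Q_k$ is therefore at most $8/k^2$ in absolute value. Its constant coefficient is $0$.

Define a signed measure $\mu$ and a number $\theta$ by
\[
(\mu,\theta)=\begin{cases}\big(R(s,t)-R(s',t'),\ L^{-4}\big)&\text{if }s\le m,\\ \big(R(s,t),\ 1\big)&\text{if }s>m,\end{cases}
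\]
and let $c_k=\int Q_k(\xi/r)\,d\mu(\xi)$. All odd moments of $\mu$ vanish, and its moment of order $2i\ge2$ is at most $2v\,t'^{2i-2}$ in absolute value. When $s\le m$ its second moment vanishes too. Summing a geometric series of ratio $(t'/r)^2=L^{-8}$, we obtain in both cases
\begin{equation}\label{eq:ck}
|c_k|\le\frac{32\,\theta^2v}{k^2r^2}\qquad(1\le k\le L).
\end{equation}
By interpolation, $\int P\,d\mu=\sum_{k=1}^Lc_kP(rk^2)$ for every polynomial $P$ of degree at most $L$ with $P(0)=0$. Put $\rho_\pm=\sum_{k=1}^L\max\{\pm c_k,0\}\,\delta_{rk^2}$. It follows that
\[
\Lambda_1=R(s,t)+\rho_-\qquad\text{and}\qquad
\Lambda_0=\begin{cases}R(s',t')+\rho_+&\text{if }s\le m,\\ \rho_+&\text{if }s>m\end{cases}
\]
have the same moments of orders $1,\dots,L$.

\smallskip
\emph{Step 2: the designs.}
Let $\nu=s/0.9$. By~\eqref{eq:ck}, $\sum_k|c_k|\le64v/r^2=64s'/L^8$. So $\Lambda_0$ and $\Lambda_1$ have mass at most $\nu$, and we add atoms at $0$ to make both masses equal to $\nu$. In design $i\in\{0,1\}$, let $\beta=1/\nu$ and $\alpha=1/\nu+\xi$, where $\xi$ has law $\Lambda_i/\nu$.

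The weights are nonnegative. Indeed $t\le1/\nu$, and the value $-t'$ occurs only if $s\le m$, in which case $t'\le1/(L^7s)\le1/\nu$. Since $v/t'\le st\le1$, inequality~\eqref{eq:ck} bounds the common first and second moments:
\[
0\le d\le32Lv/r\le32/L^3\le\eta,\qquad v(\Lambda_0)=v(\Lambda_1)\le33L^3v .
\]
By~\eqref{eq:size}, both $\nu\,\E\alpha^2$ and $\nu\,\E\beta^2$ are at most $2/\nu+66L^3v\le\eta^3$. So these are designs.

\smallskip
\emph{Step 3: they are confusable.}
The second count has the same law in both designs and is independent of the first. The first count is a mixture of the laws $\Poi(\gamma+2m\xi)$, where $\gamma=1.8m/s$. Since $|\xi|\le\sigma/L$, we have $|2m\xi|\le(2/L)\max\{1,\sqrt\gamma\}$. We also have
\[
\sum_x\left|\frac{\partial^k}{\partial\gamma^k}\poi(\gamma,x)\right|\le\min\Big\{2^k,\sqrt{k!/\gamma^k}\Big\}.
\]
The first bound holds because $\partial_\gamma\poi(\gamma,x)=\poi(\gamma,x-1)-\poi(\gamma,x)$. For the second, compare the coefficients of $y^kz^k$ in~\eqref{eq:gen} and apply Cauchy--Schwarz. Hence the term of order $k$ in the Taylor expansion of $\poi(\gamma+2m\xi,\cdot)$ about $\gamma$ has $\ell_1$ norm at most $(4/L)^k$. The terms of order at most $L$ have the same expectation in both designs. Since $H^2$ is at most the $\ell_1$ distance and $\nu\le2m^2$,
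\[
\nu H^2\le4m^2\sum_{k>L}(4/L)^k\le1/100 .
\]

\smallskip
\emph{Step 4: the new pair.}
By~\eqref{eq:diam} and the hypothesis on $v$, we have $20\Delta\sqrt{33L^3v}\le\eta\eps/\kappa$. By~\eqref{eq:mono}, $\Phi(\Lambda_1)\ge t\varphi(s)\ge(1+3\eta)\eps$. Lemma~\ref{lem:red} therefore gives
\[
\Phi(\Lambda_0)>(1-3\eta)\,\eps/\kappa .
\]
On the other hand, $\Phi(R(s',t'))\le A\sqrt v$. Since $2|c_k|\le s'$, it follows from \eqref{eq:mono}, \eqref{eq:phi} and~\eqref{eq:ck} that
\[
\Phi(\rho_+)\le\sum_{k=1}^Lrk^2A\sqrt{2|c_k|}\le8\theta L^2A\sqrt v .
\]
Thus $\Phi(\Lambda_0)\le(1+\eta)A\sqrt v$ if $s\le m$, and $\Phi(\Lambda_0)\le8L^2A\sqrt v$ if $s>m$.

Let $v''$ be the energy claimed in the lemma. In both cases we conclude that $A\sqrt{v''}>(1+3\eta)\eps$. So there is an $s''\le s'$ for which $t''=\sqrt{v''/s''}$ satisfies $t''\varphi(s'')\ge(1+3\eta)\eps$. Finally, $s''t''\le\sqrt{mv''}\le L^{-5}$, so the pair $(s'',t'')$ is far.
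\end{proof}

\subsection{Iterating the sparsification}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $J$ be the largest index that minimizes $\Gamma_j$ over $0\le j\le L$. If $\kappa=\infty$, take $J=0$ and read $\kappa^0=1$. For $j>L$ we have $\Gamma_j\ge\Gamma_L/m^{1/(L+2)}\ge\Gamma_L/e$. Together with~\eqref{eq:break}, this gives
\begin{equation}\label{eq:J}
\kappa^{2J}\le\Gamma_J\le\min\{\sqrt m,\ e\,\Gamma(m,\kappa)\}.
\end{equation}
Let $N=\lceil e^6L^{20}m\Gamma_J\rceil$. An empirical distribution is the average of the empirical distributions of its subsamples of a given size, so its expected error does not increase with the sample size. It therefore suffices to prove the bound for this $N$. Suppose, for a contradiction, that $\E\norm{\hat\pi_N-\pi}>3\eps$.

Let $a_k=\E\norm{\sum_{i=1}^k(e_{x_i}-\pi)}$. Then $a_k$ is non-decreasing and $a_k/k$ is non-increasing, so $a_k\ge a_N\min\{k,N\}/N$. Averaging over $k\sim\Poi(N)$ and using~\eqref{eq:phi},
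\[
\varphi(2N)\ge\Phi(N\delta_1)\ge(1-N^{-1/2})\,a_N>(1-N^{-1/2})\,3\eps N .
\]
Hence $s_0=2N$ and $t_0=0.9/s_0$ form a far pair. Its size is at most $m^2$, and its energy is $v_0\le1/N$.

We now apply Lemma~\ref{lem:sparse} $J$ times, to obtain far pairs of sizes $s_j$ and energies $v_j$. Each application produces a size at most $m$, so the factor $L^5$ is incurred at most once. Also $(1+8\eta)^{2L}\le e^6$. Therefore, as long as the process has continued,
\[
mv_j\le e^6L^5\kappa^{2j}\,mv_0\le L^{-15}\,\frac{\kappa^{2j}}{\Gamma_J}.
\]
For $j<J$, this and~\eqref{eq:J} give $\kappa^2mv_j\le L^{-15}$, so the next application is allowed. It yields $s_{j+1}\le(\kappa^{2j}/\Gamma_J)\min\{s_j,m\}$. Multiplying these inequalities,
\[
\min\{s_J,m\}\le\frac{m\,\kappa^{J(J-1)}}{\Gamma_J^{\,J}} .
\]
The last pair thus satisfies $mv_J\le L^{-15}$ and
\[
(mv_J)^2\min\{s_J,m\}\le L^{-30}\,\frac{m\,\kappa^{J(J+3)}}{\Gamma_J^{\,J+2}}=L^{-30}.
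\]
For large $m$ this contradicts Lemma~\ref{lem:detect}. Since $\pi$ was arbitrary, the first claim of the theorem follows.

If $\kappa\le m^{1/8}$, then $\Gamma_1\le\Gamma_0$ by~\eqref{eq:break}, so $J\ge1$ and $s_J\le m$. Only the first case of Lemma~\ref{lem:detect} is then used, and every design in the proof has constant $\beta$. The proof of~\eqref{eq:diam} also keeps $q$ fixed. So the argument applies to a tester that is given $q$.
\end{proof}

\end{document}
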